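\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Div}{\mathrm{Diversity}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Measuring Diversity: Quadratic Time and the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the cost of computing a diversity measure that satisfies monotonicity, uniqueness, and continuity. Mironov and Prokhorenkova, who proposed these axioms, gave two such measures, both NP-hard to compute. Efficient exact algorithms were later found for a measure on Euclidean spaces of dimension at most three. First, we give a short formula that satisfies the axioms in every metric space and is evaluated exactly in $O(n^2)$ operations for $n$ objects, which is optimal. Then, we construct a measure that satisfies the axioms for all distance matrices, is computable in polynomial time for all of them, and still takes only $O(n^2)$ operations on metric inputs. Finally, we determine which relaxations of the triangle inequality make the problem easy. If two short steps always produce a short distance, quadratic time suffices, and so do polynomially many monotone operations. For every other relaxation, including the unrestricted setting, every measure satisfying the axioms needs $2^{\Omega((n/\log n)^{1/3})}$ monotone operations. This lower bound is unconditional.
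\end{abstract}

\section{Introduction}

A generative model, a recommender system, or a molecular library is often judged by how varied its outputs are. The usual input for such a judgment is the matrix of pairwise distances between $n$ objects, and the usual score is the mean entry of this matrix. One reason for this choice is cost: the mean takes $O(n^2)$ operations, no more than reading the input. However, it can prefer a collection full of copies to a collection of distinct objects. It is therefore natural to ask how much more one has to pay for a score without such defects.

\citet{mironov2025} made this question precise by introducing three axioms: \emph{monotonicity}, \emph{uniqueness}, and \emph{continuity}. They showed that each of the fourteen measures in their review violates at least one axiom. Their main result is that the axioms can be satisfied together, by two measures that are NP-hard to compute, and they asked whether this hardness is unavoidable. \citet{ban2026} answered this question for Euclidean data, with exact algorithms in dimensions up to three and a randomized approximation in higher dimensions. Their approach does not cover edit distances, graph distances, or other general metrics.

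We keep the original setup and axioms, and we aim at the best possible running time. First, we construct LinkageIntegral, a measure that satisfies the axioms for all metrics and is computed exactly in $O(n^2)$ operations (Theorem~\ref{thm:linkage}). Thus, for metric data, including Euclidean data of any dimension, the axioms cost asymptotically no more than the average distance. Then, we construct ThetaEnvelope (Theorem~\ref{thm:envelope}). It satisfies the axioms on the whole original domain and is computable there to any precision in polynomial time, while on metric inputs it collapses to an exact $O(n^2)$ formula. The construction extends to every relaxed triangle inequality under which two short steps produce a short distance. Finally, we show that this condition is the exact boundary for measures built from monotone operations such as sums, products, minima, and maxima (Theorem~\ref{thm:dichotomy}). When it holds, polynomially many operations are enough. When it fails, every measure satisfying the axioms needs exponentially many. So both alternatives in the original question have a true counterpart: fast measures exist, and yet in the unrestricted setting no measure has a short monotone formula.

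\section{Measuring Diversity}\label{sec:setup}

In this section, we recall the axioms, describe the classes of inputs that we consider, and review the closest results.

\subsection{Distances and Axioms}

A collection $X=(x_1,\dots,x_n)$, $n\ge2$, is identified with its matrix of distances $d_{ij}=d(x_i,x_j)$. Following \citet{mironov2025}, we write $D_n$ for the set of symmetric nonnegative $n\times n$ matrices with zero diagonal in which $d_{ij}=0$ implies $d_{ik}=d_{jk}$ for all $k$. Objects at distance zero are \emph{copies} of each other. An object is \emph{new} for a collection if it has no copy there. We write $Z+x$ for the collection $Z$ with $x$ appended, and $\Delta$ for the largest distance in a collection.

\begin{axiom}[Monotonicity]
If every distance in $Y$ is at least the corresponding distance in $X$, and some distance is larger, then $\Div(Y)>\Div(X)$.
\end{axiom}

\begin{axiom}[Uniqueness]
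If $x$ is new for $Z$ and $x'$ is a copy of an object of $Z$, then $\Div(Z+x)>\Div(Z+x')$.
\end{axiom}

\begin{axiom}[Continuity]
The value $\Div(X)$ depends continuously on the distance matrix.
\end{axiom}

Let $M_n\subseteq D_n$ consist of the matrices satisfying the triangle inequality. To cover other dissimilarities, take a nondecreasing function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(s)\ge s$ and put
\[
D_n(\varphi)=\bigl\{D\in D_n:\ d_{ik}\le\varphi(\max\{d_{ij},d_{jk}\})\ \text{ for all } i,j,k\bigr\}.
\]
For $\varphi(s)=2s$, this class contains $M_n$. For $\varphi(s)=4s$, it also contains squared Euclidean and cosine distances. For $\varphi\equiv\infty$, it equals $D_n$. Borrowing a term from the theory of semimetric spaces \citep{bessenyei2017}, we call $\varphi$ \emph{regular} if $\varphi(s)\to0$ as $s\to0$.

\begin{definition}
A \emph{domain} is one of the sets $M_n$ and $D_n(\varphi)$. A permutation-invariant real function on a domain is \emph{proper} if it satisfies the three axioms for the collections in this domain.
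\end{definition}

In bounds of the form $O(n^2)$, we count arithmetic operations and comparisons.

\subsection{Proper Measures in Previous Works}

Table~\ref{tab:measures} compares the known constructions with ours. MultiDimVolume and IntegralMaxClique \citep{mironov2025} are proper on $D_n$. Both involve a maximum over subsets, and \citet{ban2026} show that both remain NP-hard on Euclidean inputs. Earlier, \citet{dowden2011} considered closely related axioms for finite metric spaces, together with a scaling axiom. He satisfied them by a recursion that runs over all subsets.

Geometric Kernel Diversity \citep{ban2026} is the volume of a union of solids centered at points of $\R^p$. Given coordinates, it is computed exactly in time $O(n\log n)$ for $p\le2$ and $O(n^2)$ for $p=3$. For any $p$, it has a randomized $(1\pm\varepsilon)$-approximation that takes time $O(np/\varepsilon^2)$ for a constant failure probability. As its authors note, the estimator does not inherit the axioms.

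Minimum spanning trees, which we use below, also underlie some existing scores. Examples are the length of the tree and PLDiv \citep{ba2026}, which is proportional to the sum of the squared edge lengths. Neither has uniqueness. Indeed, take $m\ge3$ objects at mutual distance $2$, plus one copy, and replace the copy by a center at distance $1$ from all of them. The length of the tree falls from $2(m-1)$ to $m$, and the sum of squares falls from $4(m-1)$ to $m$.

\begin{table}[t]
\centering
\caption{Measures satisfying all three axioms}
\label{tab:measures}
\vspace{3pt}
\small
\begin{tabular}{lll}
\toprule
Measure & Inputs & Complexity\\
\midrule
Dowden's measures & metrics & recursion over all subsets\\
MultiDimVolume & all of $D_n$ & NP-hard, even on Euclidean inputs\\
IntegralMaxClique & all of $D_n$ & NP-hard, even on Euclidean inputs\\
Geometric Kernel Diversity & $\R^p$ & exact for $p\le3$, randomized approximation for $p>3$\\
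\midrule
LinkageIntegral & metrics & $\Theta(n^2)$, exact\\
ThetaEnvelope & all of $D_n$ & $\Theta(n^2)$, exact, on metrics; polynomial on $D_n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proper Diversity Measures in Quadratic Time}\label{sec:measures}

In this section, we define our two measures and state their properties. For sets of objects $C$ and $C'$, let $d(C,C')$ be the \emph{largest} distance between an object of $C$ and an object of $C'$. For a partition $P$ of $X$, let $|P|$ be its number of blocks.

\paragraph{LinkageIntegral}
For $t\ge0$, join two objects whenever their distance is at most $t$, and let $P_t$ be the partition into connected components. These are the single-linkage clusters at level $t$. Let $W(P)$ be the sum of $d(C,C')$ over unordered pairs of different blocks of $P$. We define
\begin{equation}\label{eq:linkage}
\Div(X):=\left(\int_0^\infty 2^{|P_t|-2}\,W(P_t)\,dt\right)^{1/2}.
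\end{equation}

The idea is the following. A new object at distance $r$ from the others may act as a bridge between clusters. By the triangle inequality, it makes them merge earlier by at most $r$, so the total loss is at most the integral over $[r,2r]$. On the other hand, the object forms an extra cluster on $[0,r)$ and more than doubles the integrand there. Since the integrand is nonincreasing, the gain exceeds the loss. The factor $W$ makes the value sensitive to every distance.

\begin{theorem}\label{thm:linkage}
LinkageIntegral is proper on $M_n$. It can be computed exactly with $O(n^2)$ operations and one square root.
\end{theorem}

The proof is given in Appendix~\ref{app:linkage}. It also compares collections of different sizes: appending a copy preserves the value, and appending a new object increases it. Moreover, \eqref{eq:linkage} scales linearly with the distances and equals $d_{12}$ when $n=2$. Hence, it satisfies the four basic axioms of \citet{dowden2011} as well.

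The same proof shows that for every $0<\alpha\le1$ the function
\begin{equation}\label{eq:alpha}
I_\alpha(X):=\int_0^\infty 2^{\alpha(|P_t|-2)}\,W(P_t)\,\alpha t^{\alpha-1}\,dt
\end{equation}
is proper on $M_n$. For a collection without copies, $I_\alpha(X)\to\sum_{i<j}d_{ij}$ as $\alpha\to0$. Thus, this family can be viewed as a correction of the average distance.

\paragraph{ThetaEnvelope}
For a graph $H$ with nonnegative vertex weights $w$, let
\begin{equation}\label{eq:theta}
\theta(H,w):=\max\sum_{a\in V(H)}w_a\|u_a\|^2.
\end{equation}
Here the maximum is over a unit vector $u_0$ and vectors $u_a$ such that $\langle u_0,u_a\rangle=\|u_a\|^2$ for all $a$, and $\langle u_a,u_b\rangle=0$ for all different nonadjacent $a,b$. This is the weighted Lov\'asz number of the complement of $H$ \citep{lovasz1979,lovasz1991}. For rational $w$, it can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ \citep[Chapter~9]{gls1988}.

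For a scale $s\ge0$, we consider two graphs. The graph $G_s$ has vertices $1,\dots,n$, and $i,j$ are adjacent iff $d_{ij}>s$. The graph $H_s$ has a vertex of weight $d_{ij}$ for each of the $n^2$ ordered pairs $(i,j)$, and $(i,j),(i',j')$ are adjacent iff $d_{ii'}>s$ or $d_{jj'}>s$. Put
\[
c(s):=\theta(G_s,1),\qquad v(s):=\theta(H_s,d).
\]
Fix a \emph{gauge}, that is, a continuous strictly increasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. The default is $h(s)=s$. We define
\begin{equation}\label{eq:envelope}
\Div(X):=\int_0^{h(\Delta)}\Psi_X(t)\,dt,\qquad
\Psi_X(t):=\min_{s\ge0}\ 4^{c(s)}\,v(s)\,\bigl(t+h(s)\bigr).
\end{equation}

Informally, $c(s)$ counts the objects that can be told apart at scale $s$; it is a relaxation of the measure \#Circles of \citet{xie2023}. Similarly, $v(s)$ adds up the distances between these objects. Both are expensive to evaluate when the clusters at scale $s$ overlap. For a metric, however, an overlap lets us lower $c$ by one while multiplying the scale by at most four. Therefore, the minimum in~\eqref{eq:envelope} is always attained at a scale without overlaps, where no semidefinite program is needed.

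\begin{theorem}\label{thm:envelope}
For every gauge, ThetaEnvelope is proper on $D_n$. Moreover:
\begin{enumerate}
\item For $h(s)=s$, it can be computed exactly with $O(n^2)$ operations on $M_n$. For an arbitrary rational matrix in $D_n$, it can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\item For every regular $\varphi$, there is a gauge, independent of $n$, for which it can be computed exactly on $D_n(\varphi)$ with $O(n^2)$ operations and $n$ evaluations of $h$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:envelope}. For $\varphi(s)=\rho s$ with $\rho\ge2$, one can take $h(s)=s^{1/\log_2\rho}$. In particular, $h(s)=\sqrt s$ serves for cosine distances.

The quadratic bounds cannot be improved for any proper measure.

\begin{proposition}\label{prop:reading}
A deterministic algorithm that exactly computes a proper measure on a domain must read all $\binom n2$ distances in the worst case.
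\end{proposition}

Indeed, let all distances be $1$. Lowering one unread distance to $1/2$ does not affect the output, but it changes the measure by monotonicity. Both matrices are ultrametric, so they belong to every domain.

\section{The Role of the Triangle Inequality}\label{sec:dichotomy}

In this section, we show that the regularity assumption in Theorem~\ref{thm:envelope} marks a real change in difficulty. Without it, the axioms alone force a measure to solve a graph problem. For a graph $G$ on $\{1,\dots,n\}$, let $D(G,a,\eta)$ be the matrix with distance $a$ between adjacent vertices and distance $\eta$ between different nonadjacent vertices. Let $\omega(G)$ and $\chi(G)$ be the clique number and the chromatic number.

\begin{proposition}\label{prop:sandwich}
Suppose that $\varphi$ is not regular and $F$ is proper on $D_n(\varphi)$. Then there are numbers $a>\eta>0$ and $f_1<\dots<f_n<f_{n+1}=\infty$ such that, for every graph $G$ on $n$ vertices, $D(G,a,\eta)\in D_n(\varphi)$ and
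\[
f_{\omega(G)}\le F\bigl(D(G,a,\eta)\bigr)<f_{\chi(G)+1}.
\]
\end{proposition}

Thus, after rescaling, every proper measure on $D_n$ lies between the clique number and the chromatic number, as the Lov\'asz number does. This explains the appearance of $\theta$ in~\eqref{eq:envelope}. It also leads to a lower bound in the following model.

\begin{definition}
A \emph{monotone circuit} is a sequence of operations, each of which applies a nondecreasing function $\R^2\to\R$ to inputs, constants, or earlier results. Its \emph{size} is the number of operations.
\end{definition}

These are the monotone real circuits of \citet{pudlak1997}. They may use sums, minima, maxima, products and positive powers of nonnegative numbers, exponentials, and thresholds. The average, largest, and smallest distances, the length of the minimum spanning tree, and MultiDimVolume can all be written in this way.

\begin{theorem}\label{thm:dichotomy}
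Let $\varphi$ be as in Section~\ref{sec:setup}.
\begin{enumerate}
\item If $\varphi$ is regular, then some measure that is proper on $D_n$ is computed on $D_n(\varphi)$ by a monotone circuit of size $n^{O(1)}$.
\item If $\varphi$ is not regular, then every monotone circuit computing a proper measure on $D_n(\varphi)$ has size $2^{\Omega((n/\log n)^{1/3})}$. In particular, this holds on $D_n$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:sandwich} and Theorem~\ref{thm:dichotomy} are proved in Appendix~\ref{app:dichotomy}. The lower bound combines the proposition with a theorem of \citet{pudlak1997}, which extends the Boolean bounds of \citet{razborov1985} and \citet{alon1987}. The contrast with Theorem~\ref{thm:envelope} is of the kind found by \citet{tardos1988}, who used the Lov\'asz number to separate monotone from general computation. For diversity, the earlier obstruction of \citet[Proposition~6.2]{mironov2025} concerns one additive form of a measure. Theorem~\ref{thm:dichotomy} applies to arbitrary compositions of monotone operations.

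\section{Discussion}\label{sec:discussion}

One motivation for the axioms is that maximizing a measure should spread the objects out. The average distance fails this test, since in a square it is maximized by stacking the points in the corners. LinkageIntegral passes it in the following sense.

\begin{proposition}\label{prop:spread}
For every dimension $p$, there are $\gamma,J>0$ with the following property. If $X$ maximizes LinkageIntegral among collections of $n$ points in $[0,1]^p$, then at least $n-J$ of its points are at pairwise distances greater than $\gamma n^{-1/p}$.
\end{proposition}

The proof is given in Appendix~\ref{app:spread}. By a volume argument, the order $n^{-1/p}$ is the best possible.

ThetaEnvelope has a different use. For $h(s)=s$, its value $E(X)$ lies between $2\Delta^3$ and $6\Delta^3$ (Appendix~\ref{app:envelope}), so on its own it mostly reflects the diameter. This makes it a convenient correction term. Suppose that a continuous measure $F$ satisfies monotonicity and uniqueness with non-strict inequalities. Then $F+\varepsilon E^{1/3}$ is proper for every $\varepsilon>0$ and differs from $F$ by at most $2\varepsilon\Delta$, whatever the number of objects. On metric inputs, the correction costs $O(n^2)$ operations and one cube root.

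\paragraph{Limitations}
The weights in~\eqref{eq:linkage} grow exponentially with the number of clusters, so LinkageIntegral emphasizes small scales. The parameter $\alpha$ in~\eqref{eq:alpha} lowers the base of the exponent, at the price of a steeper response near copies. We have not evaluated the measures experimentally. The quadratic algorithms assume that the input belongs to the stated domain and do not test this. Finally, we do not obtain quadratic time on all of $D_n$, and Theorem~\ref{thm:dichotomy} does not exclude it for general algorithms. By Proposition~\ref{prop:sandwich}, such an algorithm would find the clique number of any perfect graph in $O(n^2)$ operations, given constants depending only on $n$. That problem has polynomial algorithms \citep{gls1988,ahmadi2026}, but we know of no quadratic one.

\section{Conclusion}

We showed that monotonicity, uniqueness, and continuity can be achieved in optimal quadratic time for all metrics and under every regular relaxation of the triangle inequality. This can be done with a measure that is proper for all distance matrices. We also proved that regularity is exactly the condition under which a proper measure can be assembled from polynomially many monotone operations.

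Two questions remain. One is the best exponent of the running time on unrestricted inputs. The other is whether a quadratic-time proper measure on metrics can also be read as an effective number of clusters at a prescribed scale.

\section*{Impact Statement}

The results of this paper are theoretical. A measure that satisfies the axioms is only as meaningful as the distances supplied to it, and it should be validated before it is used for decisions about data or models.

\newpage
\appendix

\section{Auxiliary Facts}\label{app:aux}

\subsection{Comparing Collections}

We write $X\preceq Y$ if there is a map $\pi$ from the objects of $X$ to the objects of $Y$ such that $d_Y(\pi x,\pi x')\ge d_X(x,x')$ for all $x,x'$. The blocks of $P_0$ are the classes of copies. Put $N(X)=|P_0|$ and $S(X)=W(P_0)$. Thus, $N$ is the number of different objects and $S$ is the sum of the distances between them. We say that $Y$ \emph{improves} $X$ if monotonicity or uniqueness requires $\Div(Y)>\Div(X)$.

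\begin{lemma}\label{lem:improve}
If $Y$ improves $X$, then $X\preceq Y$ and $S(X)<S(Y)$. Moreover, either $N(X)<N(Y)$, or the two collections have the same partition $P_0$, no distance in $Y$ is smaller than in $X$, and the distance between some two blocks is larger.
\end{lemma}

\begin{proof}
For uniqueness, $X=Z+x'$ and $Y=Z+x$. Let $\pi$ fix $Z$ and send $x'$ to its copy in $Z$. The new object increases both $N$ and $S$.

For monotonicity, let $\pi$ be the identity. The partition $P_0$ of $Y$ refines that of $X$. If the partitions are equal, an increased distance joins two different blocks, so $S$ increases. Otherwise, $N$ increases. A set of representatives of the blocks of $X$ then extends to a larger set of representatives for $Y$, which adds positive terms to $S$.
\end{proof}

\subsection{Computing Single-Linkage Partitions}

For a partition $P$, put
\[
\delta(P):=\max_{C\in P}d(C,C),\qquad V(P):=\sum_{C\in P}\sum_{C'\in P}d(C,C').
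\]
Let $e_1\ge\dots\ge e_{n-1}$ be the edge lengths of a minimum spanning tree, with ties ordered arbitrarily, and let $e_n=0$. Let $Q_k$ be the partition obtained by deleting the first $k-1$ edges of the tree. Then $P_t=Q_k$ for $e_k\le t<e_{k-1}$, and $P_t=Q_1$ for $t\ge e_1$ \citep{gower1969}. In particular, $e_k$ is the least $t\ge0$ with $|P_t|\le k$.

\begin{lemma}\label{lem:compute}
The numbers $e_k$, $W(Q_k)$, $V(Q_k)$, $\delta(Q_k)$ for all $k$ can be computed in $O(n^2)$ operations.
\end{lemma}

\begin{proof}
Prim's algorithm finds the tree in $O(n^2)$ operations. Sort its edges and pass from $Q_n$ to $Q_1$, maintaining the matrix of the values $d(C,C')$. When two blocks merge, replace their rows by the entrywise maximum, and then do the same with their columns. This affects $O(n)$ entries, so $W$, $V$, and $\delta$ are updated in $O(n)$ operations per merge.
\end{proof}

\section{Properties of LinkageIntegral}\label{app:linkage}

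We prove that $I_\alpha$ from~\eqref{eq:alpha} is proper on $M_n$ for all $0<\alpha\le1$. LinkageIntegral is $\sqrt{I_1}$. Write
\[
I_\alpha(X)=\int_0^\infty g_X\,d\mu,\qquad g_X(t)=2^{\alpha(|P_t|-2)}W(P_t),\qquad d\mu=\alpha t^{\alpha-1}dt.
\]
Permutation invariance is clear. Neither $|P|$ nor $W(P)$ increases when we merge blocks, delete objects, or decrease distances. Hence, $g_X$ is nonincreasing. It vanishes for $t\ge\Delta$, and for all sufficiently small $t$ it equals $2^{\alpha(N(X)-2)}S(X)$.

\paragraph{Monotonicity}
Let $Y$ be obtained from $X$ by increasing some distances. For every $t$, the partition $P_t$ of $Y$ refines that of $X$, so $g_Y(t)\ge g_X(t)$. By Lemma~\ref{lem:improve}, the inequality is strict for all sufficiently small $t$. Thus, $I_\alpha(Y)>I_\alpha(X)$.

\paragraph{Uniqueness}
A copy of an object lies in the block of that object at every level and changes no value $d(C,C')$. So appending a copy to $Z$ does not change $I_\alpha$. It remains to show that $I_\alpha(X)>I_\alpha(Z)$ for $X=Z+x$, where $x$ is new. Let $y$ be an object of $Z$ nearest to $x$, and let $r=d(x,y)>0$.

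For $t<r$, the partition $P_t$ of $X$ is that of $Z$ together with the block $\{x\}$. This block strictly increases $W$, so $g_X(t)>2^\alpha g_Z(t)\ge2^\alpha g_Z(2t)$. Substituting $2t$ for the variable of integration, we get
\begin{equation}\label{eq:gain}
\int_0^r g_X\,d\mu>2^\alpha\int_0^r g_Z(2t)\,d\mu(t)=\int_0^{2r}g_Z\,d\mu.
\end{equation}

Now let $t\ge r$. Suppose that two objects of $Z$ are joined in $X$ by a path with steps of length at most $t$. If the path visits $x$, replace $x$ by $y$. By the triangle inequality, we obtain a walk in $Z$ with steps of length at most $t+r$. So the partition $P_t$ of $X$, restricted to $Z$, refines the partition $P_{t+r}$ of $Z$, and $g_X(t)\ge g_Z(t+r)$. The density of $\mu$ is nonincreasing, and therefore
\begin{equation}\label{eq:loss}
\int_r^\infty g_X\,d\mu\ge\int_r^\infty g_Z(t+r)\,d\mu(t)\ge\int_{2r}^\infty g_Z\,d\mu.
\end{equation}
Adding~\eqref{eq:gain} and~\eqref{eq:loss} gives $I_\alpha(X)>I_\alpha(Z)$.

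\paragraph{Continuity}
Let $X_m\to X$, and let $t$ differ from all distances in $X$. For large $m$, the collections $X_m$ and $X$ have the same pairs at distance at most $t$, and hence the same $P_t$. For a fixed partition, $W$ is continuous, so $g_{X_m}(t)\to g_X(t)$. The functions $g_{X_m}$ are uniformly bounded and vanish outside a common bounded interval. By dominated convergence, $I_\alpha(X_m)\to I_\alpha(X)$.

\paragraph{Complexity}
We have
\[
I_1(X)=\sum_{k=2}^n 2^{k-2}\,(e_{k-1}-e_k)\,W(Q_k),
\]
so Lemma~\ref{lem:compute} gives the required algorithm. This proves Theorem~\ref{thm:linkage}.

\section{Properties of ThetaEnvelope}\label{app:envelope}

We denote the value~\eqref{eq:envelope} by $E(X)$. We start with standard properties of $\theta$ and include their short proofs.

\begin{lemma}\label{lem:theta}
The function $\theta$ has the following properties.
\begin{enumerate}
\item If $\pi:H\to H'$ maps adjacent vertices to adjacent vertices and $w'_{\pi a}\ge w_a$ for all $a$, then $\theta(H,w)\le\theta(H',w')$.
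\item The value $\theta(H,w)$ is at least the weight of any clique. For any partition of the vertices into independent sets, it is at most the sum of the largest weights in these sets. Equality holds for the parts of a complete multipartite graph.
\item $|\theta(H,w)-\theta(H,w')|\le\sum_a|w_a-w'_a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, take feasible vectors for $H$, keep $u_0$, and put $u'_b=\sum_{a\in\pi^{-1}(b)}u_a$. Each fiber of $\pi$ is independent, so its vectors are orthogonal and
\[
\|u'_b\|^2=\sum_{a\in\pi^{-1}(b)}\|u_a\|^2=\langle u_0,u'_b\rangle.
\]
There are no edges between the fibers of different nonadjacent vertices $b,b'$, so $\langle u'_b,u'_{b'}\rangle=0$. Thus, the new vectors are feasible for $H'$, and the objective has not decreased.

The Cauchy--Schwarz inequality gives $\|u_a\|\le1$, which proves the third claim. For a complete graph, we may take all $u_a=u_0$, so $\theta$ equals the total weight. The two bounds in the second claim now follow by mapping a clique into $H$, and by mapping $H$ onto the complete graph on the independent sets. In a complete multipartite graph, the heaviest vertices of the parts form a clique, so the bounds agree.
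\end{proof}

Call a scale $s$ \emph{clean} if the relation $d(x,y)\le s$ is transitive. The scale $0$ is clean by the definition of $D_n$. If $s\ge\delta(P)$, then the blocks of $P$ are independent in $G_s$, and their products $C\times C'$ are independent in $H_s$. If $s$ is clean and $P=P_s$, then both graphs are complete multipartite with these parts. Lemma~\ref{lem:theta} gives
\begin{align}
c(s)&\le|P|, & v(s)&\le V(P) &&\text{whenever } s\ge\delta(P),\label{eq:upper}\\
c(s)&=|P_s|, & v(s)&=V(P_s) &&\text{whenever $s$ is clean.}\label{eq:clean}
\end{align}
It also shows that $c$ and $v$ are nonincreasing, $1\le c(s)\le n$, and $\Delta\le v(s)\le n^2\Delta$.

The two graphs change only when $s$ reaches an entry of the distance matrix, and $h$ is increasing. Hence, the minimum in~\eqref{eq:envelope} is attained at one of these entries, possibly $0$. Since $c(\Delta)=1$ and $v(\Delta)=\Delta$, for $h(s)=s$ we have $4\Delta t\le\Psi_X(t)\le4\Delta(t+\Delta)$. This gives the bounds $2\Delta^3\le E(X)\le6\Delta^3$ used in Section~\ref{sec:discussion}.

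\paragraph{Monotonicity and uniqueness}
Suppose that $X\preceq Y$ through a map $\pi$. For every $s$, Lemma~\ref{lem:theta} applies to $\pi$ on $G_s$ and to $\pi\times\pi$ on $H_s$. So $c(s)$, $v(s)$, and $\Delta$ are at least as large for $Y$ as for $X$. Hence, $\Psi_X\le\Psi_Y$ and $E(X)\le E(Y)$. In particular, $E$ is permutation invariant.

Let $X$ have a positive distance, and let $m$ be the smallest one. Scales $s\ge m$ give values at least $4\Delta h(m)>0$ in the minimum. Among the scales $s<m$, the best is $s=0$. By~\eqref{eq:clean}, for all sufficiently small $t>0$,
\begin{equation}\label{eq:small}
\Psi_X(t)=2\cdot4^{N(X)}S(X)\,t.
\end{equation}
In particular, $E(X)>0$.

Now let $Y$ improve $X$. If all distances in $X$ vanish, then $E(X)=0<E(Y)$. Otherwise, Lemma~\ref{lem:improve} and~\eqref{eq:small} show that $\Psi_X\le\Psi_Y$ everywhere, with strict inequality for all small $t>0$. Again, $E(X)<E(Y)$.

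\paragraph{Continuity}
Let $X$ and $X'$ have distances at most $R$, and let corresponding distances differ by at most $\eta\le1$. The graphs $G_{s+\eta}$ and $H_{s+\eta}$ of $X'$ are subgraphs of the graphs $G_s$ and $H_s$ of $X$. Choose $s\le R$ attaining $\Psi_X(t)$. By Lemma~\ref{lem:theta},
\[
\Psi_{X'}(t)\le4^{c(s)}\bigl(v(s)+n^2\eta\bigr)\bigl(t+h(s+\eta)\bigr),
\]
where $c$ and $v$ refer to $X$. We have $c(s)\le n$ and $v(s)\le n^2R$, and $h$ is uniformly continuous on $[0,R+1]$. So the right-hand side is $\Psi_X(t)+o(1)$ as $\eta\to0$, uniformly in $X$ and in $t\le h(R)$. The same holds with $X$ and $X'$ exchanged. The integrand is bounded and the upper limit $h(\Delta)$ is continuous, so $E$ is continuous.

\paragraph{Quadratic complexity}
We assume that the input satisfies
\begin{equation}\label{eq:tame}
h(d_{ik})\le2\max\{h(d_{ij}),h(d_{jk})\}\qquad\text{for all } i,j,k.
\end{equation}
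For $h(s)=s$, this holds on $M_n$. The next lemma uses a maximal separated set, as in the $k$-center algorithm of \citet{hochbaum1985}.

\begin{lemma}\label{lem:collapse}
If~\eqref{eq:tame} holds, then for all $t\ge0$,
\[
\Psi_X(t)=\min_{1\le k\le n}\ 4^k\,V(Q_k)\,\bigl(t+h(\delta(Q_k))\bigr).
\]
\end{lemma}

\begin{proof}
Taking $s=\delta(Q_k)$ in~\eqref{eq:upper} shows that the left-hand side is at most the right-hand side.

For the converse, suppose that $s$ is not clean. Then there are objects $x,y,z$ with $d(x,y)\le s$, $d(y,z)\le s$, and $d(x,z)>s$. Extend $\{x,z\}$ to an inclusion-maximal clique $K$ of $G_s$. We have $|K|\le c(s)$, and every object is within distance $s$ of some member of $K$. Assign each object to such a member; the members of $K$ are assigned to themselves. Merge the groups of $x$ and $z$. We obtain a partition $P$ with $|K|-1$ blocks.

Any two objects in a block are joined by a walk with at most four steps of length at most $s$; in the merged block, the walk may pass through $x,y,z$. Applying~\eqref{eq:tame} twice, we see that $s'=\delta(P)$ satisfies $h(s')\le4h(s)$. Next, $s'\ge d(x,z)>s$, so $v(s')\le v(s)$. Finally, $c(s')\le|K|-1\le c(s)-1$ by~\eqref{eq:upper}. Therefore,
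\[
4^{c(s')}v(s')\bigl(t+h(s')\bigr)\le4^{c(s)-1}v(s)\bigl(t+4h(s)\bigr)\le4^{c(s)}v(s)\bigl(t+h(s)\bigr).
\]
Each such step lowers $c$ by at least one, so after finitely many steps we reach a clean scale. Hence, the minimum in~\eqref{eq:envelope} is attained at a clean scale $s$. For this scale, $P_s=Q_k$ for some $k$ and $\delta(Q_k)\le s$. Now~\eqref{eq:clean} completes the proof.
\end{proof}

By Lemmas~\ref{lem:compute} and~\ref{lem:collapse}, $\Psi_X$ is the lower envelope of $n$ lines, which are found with $O(n^2)$ operations and $n$ evaluations of $h$. These evaluations include $h(\Delta)=h(\delta(Q_1))$. For each line, the interval on which it is the lowest is found in $O(n)$ operations, with ties between identical lines broken by index. Integrating over these intervals gives $E(X)$ exactly.

\paragraph{Choice of the gauge}
The second part of Theorem~\ref{thm:envelope} now follows from a rescaling argument, which goes back to the metrization theorem of \citet{chittenden1917}.

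\begin{lemma}\label{lem:gauge}
For every regular $\varphi$, there is a gauge such that~\eqref{eq:tame} holds on $D_n(\varphi)$ for all $n$.
\end{lemma}

\begin{proof}
Choose $1=s_0>s_1>\cdots$ tending to $0$ with $\varphi(s_{m+1})\le s_m$. Put $h(0)=0$ and $h(s_m)=2^{-m/2}$, and interpolate linearly. Extend $h$ to $[1,\infty)$ as a continuous strictly increasing function with values below $\sqrt2$.

Let $s=\max\{d_{ij},d_{jk}\}$. If $s=0$, then $d_{ik}=0$. If $s>s_1$, then $2h(s)>\sqrt2>h(d_{ik})$. Otherwise, $s_{m+1}<s\le s_m$ for some $m\ge1$. Then $d_{ik}\le\varphi(s_m)\le s_{m-1}$, and $h(d_{ik})\le h(s_{m-1})=2h(s_{m+1})<2h(s)$.
\end{proof}

\paragraph{Complexity on arbitrary inputs}
Let $h(s)=s$. The function $\Psi_X$ is the minimum of at most $n^2$ lines, one for each entry $s$ of the matrix. Approximating $c(s)$ and $v(s)$ within $\eta\le1$ changes the coefficient $4^{c(s)}v(s)$ by $O(4^n(1+n^2\Delta)\eta)$, and we can round it to a rational number with the same accuracy. Since $s,t\le\Delta$, the integral changes by at most $2\Delta^2$ times the largest error in a coefficient. So it suffices to take $\log(1/\eta)$ polynomial in the input length and $\log(1/\varepsilon)$. We need $O(n^2)$ approximations of $\theta$ on graphs with at most $n^2$ vertices, followed by the exact integration of a rational lower envelope. All of this takes polynomial time, which completes the proof of Theorem~\ref{thm:envelope}.

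\section{Proofs of the Results from Section~\ref{sec:dichotomy}}\label{app:dichotomy}

\subsection{Proof of Proposition~\ref{prop:sandwich}}

The following lemma extends the argument about copies from \citet[Proposition~6.1]{mironov2025}.

\begin{lemma}\label{lem:order}
If $F$ is proper on $D_n(\varphi)$ and $X,Y\in D_n(\varphi)$ satisfy $X\preceq Y$, then $F(X)\le F(Y)$.
\end{lemma}

\begin{proof}
Replacing an object by a copy of another object keeps a collection in $D_n(\varphi)$. We first show that such a replacement never increases $F$. Let $Z+x\in D_n(\varphi)$, and let $x'$ be a copy of an object of $Z$. If $x$ is new, then $F(Z+x')<F(Z+x)$ by uniqueness.

Otherwise, let $\eta>0$ be smaller than every positive distance. Define $x_\eta$ by changing each zero distance between $x$ and $Z$ to $\eta$. Every affected triangle has sides $(\eta,\eta,0)$ or $(\eta,d,d)$ with $d>\eta$. As $\varphi(s)\ge s$, we have $Z+x_\eta\in D_n(\varphi)$. Uniqueness gives $F(Z+x')<F(Z+x_\eta)$, and continuity gives $F(Z+x')\le F(Z+x)$ in the limit $\eta\to0$.

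Now let $\pi$ witness $X\preceq Y$, and let $Y'=(\pi x_1,\dots,\pi x_n)$. By monotonicity, $F(X)\le F(Y')$. Up to order, $Y'$ is obtained from $Y$ by replacing the objects outside the image of $\pi$, one at a time, by copies of objects in the image. Hence, $F(Y')\le F(Y)$.
\end{proof}

Since $\varphi$ is nondecreasing and not regular, there is a finite $a>0$ with $\varphi(s)\ge a$ for all $s>0$. Every matrix in $D_n$ with entries at most $a$ then belongs to $D_n(\varphi)$.

For a partition $P$ of $\{1,\dots,n\}$, let $K_P$ be the complete multipartite graph with parts $P$. The matrix $D(K_P,a,0)$ describes $|P|$ objects at mutual distance $a$, together with copies. By Lemma~\ref{lem:order}, the value of $F$ on this matrix depends only on $|P|$. Denote it by $f_{|P|}$. Splitting a block increases distances, so $f_1<\dots<f_n$. There are finitely many partitions, so by continuity there is $\eta\in(0,a)$ such that
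\[
F\bigl(D(K_P,a,\eta)\bigr)<f_{|P|+1}\qquad\text{for all } P.
\]

Let $G$ be a graph. If $|P|=\omega(G)$, then sending the blocks of $P$ to different vertices of a largest clique shows that $D(K_P,a,0)\preceq D(G,a,\eta)$. Lemma~\ref{lem:order} gives the lower bound. If $P$ is a coloring of $G$ with $\chi(G)$ colors, then $D(G,a,\eta)\le D(K_P,a,\eta)$ entrywise. Monotonicity gives the upper bound. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:dichotomy}}

We use the following theorem of \citet{pudlak1997}. \emph{For a suitable $k=k(n)$ with $2\le k\le n$, consider a monotone real circuit whose inputs are the edge indicators of an $n$-vertex graph. If it outputs $1$ on all graphs with a $k$-clique and $0$ on all $(k-1)$-colorable graphs, then its size is $2^{\Omega((n/\log n)^{1/3})}$.}

Suppose that a monotone circuit of size $T$ computes a proper measure on $D_n(\varphi)$, where $\varphi$ is not regular. Take $a$, $\eta$, and $f_k$ from Proposition~\ref{prop:sandwich}. Apply the map $y\mapsto\eta+(a-\eta)y$ to each edge indicator, and run the circuit. Output $1$ if the result is at least $f_k$, and $0$ otherwise. All the added operations are nondecreasing. By Proposition~\ref{prop:sandwich}, the new circuit outputs $1$ when $\omega(G)\ge k$ and $0$ when $\chi(G)\le k-1$. Its size is $T+O(n^2)$, so $T=2^{\Omega((n/\log n)^{1/3})}$. \qed

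\subsection{Proof of the Upper Bound in Theorem~\ref{thm:dichotomy}}

The quadratic algorithms above are not monotone circuits, so we construct a separate measure. Take $h$ from Lemma~\ref{lem:gauge}, and put
\[
\ell=\lceil\log_2n\rceil,\qquad q_{ij}=h(d_{ij})^{1/\ell},\qquad w_{ij}=2-\frac1{1+d_{ij}}\in[1,2).
\]
In this subsection, $P_s$, $e_k$, and $\delta(P)$ are computed from the matrix $q$. Let $\bar V(P)$ be the sum of $\max_{i\in C,j\in C'}w_{ij}$ over all ordered pairs of blocks $C,C'$, including equal ones. Then $1\le\bar V(P)<2|P|^2$. Define
\[
\rho_k=\min_{|P|\le k}\delta(P),\qquad \tau_2=\frac{\rho_1}4,\qquad \tau_{k+1}=\frac{\min\{\tau_k,\rho_k\}}4.
\]
The measure is $F=\sum_{k=2}^nU_k$, where
\begin{equation}\label{eq:U}
U_k=\min\Bigl\{2k^2\tau_k,\ \min_{|P|\le k}\bigl(\tau_k\bar V(P)+4k^2\delta(P)\bigr)\Bigr\}.
\end{equation}

\paragraph{The measure is proper on $D_n$}
Continuity and permutation invariance are clear. Suppose that $X\preceq Y$ through $\pi$. The preimage under $\pi$ of a partition of $Y$ has no more blocks and no larger values of $\delta$ and $\bar V$. So all of $\rho_k$, $\tau_k$, $U_k$ are at least as large for $Y$ as for $X$. Also, $U_k>0$ iff $\tau_k>0$, which holds iff $k\le N$.

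Let $Y$ improve $X$. If $N(Y)>N(X)$, then the term $U_{N(Y)}$ changes from zero to a positive value. Otherwise, by Lemma~\ref{lem:improve}, the two collections have the same $P_0$, with $N\ge2$ blocks, and $\bar V(P_0)$ strictly increases. In either collection, let $m$ be the smallest positive entry of $q$. Merging the two nearest blocks of $P_0$ shows that $4\tau_N\le\rho_{N-1}\le m$. Every partition $P\ne P_0$ with at most $N$ blocks puts two different objects together, so $\delta(P)\ge m\ge4\tau_N$. Such partitions do not affect~\eqref{eq:U} for $k=N$. Hence, $U_N=\tau_N\bar V(P_0)$, and this term strictly increases. In both cases, $F(Y)>F(X)$.

\paragraph{Two observations}
From now on, the input lies in $D_n(\varphi)$. Applying~\eqref{eq:tame} $\ell$ times, we see that the ends of a walk with at most $n$ steps of $q$-length at most $s$ are at $q$-distance at most $2s$. So $\delta(P_s)\le2s$. Also, every partition $P$ refines $P_{\delta(P)}$. It follows that
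\begin{equation}\label{eq:rho}
e_k\le\rho_k\le2e_k,\qquad \tau_k\le e_{k-1}/2.
\end{equation}
Moreover,
\begin{equation}\label{eq:onlyone}
|P|\le k\ \text{ and }\ \delta(P)<e_{k-1}\quad\Longrightarrow\quad P=P_{e_k}.
\end{equation}
Indeed, $P_{\delta(P)}$ has at least $k$ blocks and is refined by $P$, so it equals $P$ and has exactly $k$ blocks. Then $e_k\le\delta(P)$, so $P_{e_k}$ refines $P$. Since $P_{e_k}$ has at most $k$ blocks, it also equals $P$.

\paragraph{Basic subcircuits}
Each of $q_{ij}$ and $w_{ij}$ takes one operation. Let $m_{ij}$ be the least $s$ such that $i$ and $j$ lie in one block of $P_s$. The Floyd--Warshall recursion computes all $m_{ij}$ with $O(n^3)$ minima and maxima. For $i\ge2$, put $r_i=\min_{j<i}m_{ij}$. Counting blocks by their least elements gives $|P_s|=1+|\{i:r_i>s\}|$. Hence, $e_k$ is the $k$-th largest of $r_2,\dots,r_n,0$, and a sorting network computes it with minima and maxima. This works for any symmetric nonnegative matrix with zero diagonal.

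The value $\tau_2=\frac14\max_{i,j}q_{ij}$ is computed directly. It remains to compute $\tau_{k+1}$ and $U_k$ from $\tau_k$ and the input with polynomially many operations. Fix $k\ge2$. Let $z_{ij}$ be the value of $e_{k-1}$ after $q_{ij}$ and $q_{ji}$ are replaced by $0$, and put
\[
b_k=\max\Bigl\{e_k,\ \max_{i,j}\min\{q_{ij},z_{ij}\}\Bigr\}.
\]

\paragraph{Computing $\tau_{k+1}$}
Suppose first that $e_k<\tau_k$. By~\eqref{eq:rho}, $2e_k<e_{k-1}$, so $Q=P_{e_k}$ has exactly $k$ blocks and $P_s=Q$ for $e_k\le s<e_{k-1}$. An extra edge inside a block changes no partition at levels $s\ge e_k$. An extra edge between two blocks leaves $k-1$ components at level $e_k$. Therefore,
\begin{equation}\label{eq:bits}
\begin{aligned}
&m_{ij}\le e_k, && z_{ij}=e_{k-1} &&\text{if $i,j$ lie in the same block of $Q$,}\\
&m_{ij}\ge e_{k-1}, && z_{ij}\le e_k &&\text{otherwise.}
\end{aligned}
\end{equation}
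We also have $e_k\le\delta(Q)\le2e_k<e_{k-1}$. So $b_k=\delta(Q)$ by~\eqref{eq:bits}, and $\rho_k=\delta(Q)$ by~\eqref{eq:onlyone}. If instead $e_k\ge\tau_k$, then both $b_k$ and $\rho_k$ are at least $\tau_k$. In both cases,
\[
\tau_{k+1}=\tfrac14\min\{\tau_k,b_k\}.
\]

\paragraph{Computing $U_k$}
We adapt the simulation of negations on a slice due to \citet{berkowitz1982}. Apply the map $y\mapsto\max\{e_k,\min\{y,\tau_k\}\}$ to all $m_{ij}$ and $z_{ij}$. Suppose that $e_k<\tau_k$, and read $\tau_k$ as true and $e_k$ as false. By~\eqref{eq:bits}, we have obtained the truth value of the statement that $i$ and $j$ lie in one block of $Q$, and also the truth value of its negation.

Number the blocks of $Q$ in the order of their least elements. Whether $i$ belongs to the $p$-th block is decided from these truth values by a Boolean circuit of polynomial size. By De Morgan's laws, we can move all negations to the inputs, at most doubling the size. Replace conjunctions by minima and disjunctions by maxima. The result is a monotone circuit. Its output $\beta_{ip}$ is always nonnegative. When $e_k<\tau_k$, it equals $\tau_k$ if $i$ lies in the $p$-th block, and $e_k$ otherwise. Put
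\[
A_k=\sum_{p=1}^k\sum_{p'=1}^k\ \max_{i,j}\bigl(\min\{\beta_{ip},\beta_{jp'}\}\cdot w_{ij}\bigr).
\]
All factors are nonnegative, so each product is a monotone operation. We claim that
\begin{equation}\label{eq:Ucircuit}
U_k=\min\{2k^2\tau_k,\ A_k+4k^2b_k\}.
\end{equation}

Let $2e_k<\tau_k$. In each maximum defining $A_k$, a pair $i,j$ from the specified blocks contributes $\tau_kw_{ij}\ge\tau_k$, and any other pair contributes at most $2e_k$. Hence, $A_k=\tau_k\bar V(Q)$, and we already know that $b_k=\delta(Q)$. By~\eqref{eq:rho} and~\eqref{eq:onlyone}, every other partition in~\eqref{eq:U} has $\delta(P)\ge e_{k-1}\ge2\tau_k$ and does not affect the minimum. This gives~\eqref{eq:Ucircuit}.

Let $2e_k\ge\tau_k$. Then $b_k$ and all values $\delta(P)$ in~\eqref{eq:U} are at least $e_k\ge\tau_k/2$. So both sides of~\eqref{eq:Ucircuit} equal $2k^2\tau_k$.

Performing these steps for $k=2,\dots,n$ and adding the results gives a monotone circuit of polynomial size for $F$. \qed

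\section{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

All constants below are positive and depend only on $p$. By enlarging $J$, we may assume that $n$ is large. Put $\sigma=n^{-1/p}$.

Choose $n$ points from a grid in $[0,1]^p$ with pairwise distances at least $c_1\sigma$. By a volume argument, for a sufficiently small $c_2$, a ball of radius $c_2$ contains at most $n/2$ of them. So the sum of their pairwise distances is at least $c_2n^2/4$. For $t<c_1\sigma$, all their clusters are singletons. Hence, a maximizer $X$ satisfies
\[
I_1(X)\ge c_3\,2^nn^2\sigma.
\]

For any collection in the cube, $W(P_t)\le\sqrt p\,n^2$, and $W(P_t)=0$ for $t\ge\sqrt p$. Points from different blocks of $P_t$ are more than $t$ apart. Another volume argument gives a constant $c_4$ such that $|P_t|\le n/2$ for $t\ge c_4\sigma$. Put $\gamma=c_3/(3\sqrt p)$ and $j=n-|P_{\gamma\sigma}|$. Splitting the integral at $\gamma\sigma$ and $c_4\sigma$, we obtain
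\[
I_1(X)\le\sqrt p\,n^2\bigl(2^n\gamma\sigma+2^{n-j}c_4\sigma+2^{n/2}\sqrt p\bigr).
\]
The first term equals one third of the lower bound, and for large $n$ the last term is at most one third of it. Therefore, $2^{-j}\ge c_3/(3\sqrt p\,c_4)$, so $j$ is bounded by a constant $J$. Taking one point from each block of $P_{\gamma\sigma}$ gives the required $n-J$ points. \qed

\end{document}
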